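\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Error-Correcting Conditional Probability Estimation\\ in Logarithmic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional probability tree estimates the probability of one of $n$
labels from $O(\log n)$ binary regressors. Its squared error is at most
$O(\log^2 n)$ times their mean squared error, and one faulty regressor can
ruin the estimate. We give a reduction with the same order of computation in
which the multiplier is a constant and the mean is replaced by a quantile.
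A fixed fraction of the regressors may thus be arbitrarily wrong, and if the
others are exact, so is the estimate. With hashing, the guarantee holds with
high probability for any fraction below $1/2$, which is optimal for
regressors of vanishing individual weight. Our reductions sample negative
examples. We show that without sampling, always correcting a constant
fraction of failures takes $n^{\Omega(1)}$ computation.
\end{abstract}

\section{Introduction}

Suppose the probability of a label $y\in\{1,\ldots,n\}$ given an observation
$x$ is to be computed from $O(\log n)$ learned binary regressors. How many of
those regressors have to be good?

In the conditional probability tree of Beygelzimer, Langford, Lifshits,
Sorkin and Strehl~\cite{cpt}, all of them do. Their main theorem states that
if $y$ has depth $d$, and $e_i$ is the error of the $i$th regressor on its
path, then the estimate $Q$ satisfies
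\begin{equation}\label{eq:cpt}
 (Q(y\mid x)-P(y\mid x))^2\le d^2\,\E_i\,e_i^2 .
\end{equation}
Small errors accumulate, which accounts for the factor $d^2$. Large errors
are never corrected: a single node can move the estimate from $1$ to $0$.
Replicating the nodes and taking medians does not cure this, since a fraction
of about $1/(2d)$ of the copies is enough to control one node. This paper
removes both weaknesses.

\subsection{Main Results}

Consider the regressors trained by the example $(x,y)$. Discard the worst
$\gamma$ fraction of them, and let $\e_\gamma$ be the largest error that
remains. Section~\ref{sec:cascade} gives a reduction that trains and predicts
in time $O(\log n)$ and satisfies
\[
 |Q(y\mid x)-P(y\mid x)|\le 256\,\e_{1/700}
\]
for every distribution, every set of regressors and every pair $(x,y)$. There
is no additive term, and nothing is assumed about the discarded regressors.
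By Markov's inequality this implies \eqref{eq:cpt} with a constant in place
of $d^2$. It is stronger than such a bound, because a mean charges for every
failure and a quantile does not.

Section~\ref{sec:half} raises the tolerated fraction. For each fixed
$\gamma<1/2$, a second $O(\log n)$ time reduction satisfies
\[
 |Q(y\mid x)-P(y\mid x)|\le C_\gamma\,\e_\gamma
\]
for all labels at once, with probability at least $1-n^{-100}$ over its hash
tables for each $x$. In other words, a slight majority of accurate regressors
suffices. For a smaller constant fraction, the same reduction meets the bound
for every choice of tables.

Section~\ref{sec:limits} proves two lower bounds. The fraction $1/2$ cannot
be exceeded when individual regressors have vanishing weight. Moreover, if
each label can train at most $m$ regressors, as in any deterministic
reduction running in time $m$, then always correcting a $\gamma$ fraction of
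failures requires $m\ge n^{\Omega(\gamma)}$.

The results are asymptotic. The constants are large, with
$C_\gamma=2^{O(1/(1-2\gamma))}$, and we make no claim about practical
performance. Unlike the tree, our reductions are adaptive, use randomness in
training, and address $n^{O(1)}$ regressors in all. Their estimates need not
sum to one.

\subsection{Prior Work}

The closest work is \cite{cpt}. Besides \eqref{eq:cpt}, it obtains the
multiplier $4(\log_kn)^2(\frac{k-1}{k})^2$ with $O(k\log_kn)$ computation, by
interpolating between the tree and the PECOC reduction~\cite{pecoc}.
Langford~\cite{open} asked for a constant multiplier in logarithmic time.
Later analyses of label trees~\cite{wydmuch,plt} weight each node's error by
the probability of reaching the node, but still sum along the path. All of
these bounds charge for every failed regressor. For PECOC this is
unavoidable: the uniform distribution on all labels and the uniform
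distribution on the subset defined by one row differ in just one regressor.

For classification, where the answer is discrete, output codes~\cite{ecoc}
and error-correcting tournaments~\cite{ect} withstand a constant fraction of
errors. A real vector can be recovered exactly from partly corrupted
measurements~\cite{ct}, but this uses at least $n$ of them. Short
sketches~\cite{cm,nnw} estimate a coordinate only up to an additive error. We
know of no earlier logarithmic time probability estimator that is unaffected
by the failure of a constant fraction of its regressors.

Several ingredients are borrowed. Our probes are noise-contrastive
estimators~\cite{nce}, and Bamler and Mandt~\cite{bm} used a learned tree to
supply the noise for such estimators. We shorten the names of labels by
Shannon--Fano--Elias coding~\cite{cover}. Repeatedly shortening a description
despite an adversary is a theme of coding with
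feedback~\cite{berlekamp,ahlswede}. Hashing to isolate a heavy coordinate,
then reading part of its index from a weighted average, comes from adaptive
sparse recovery~\cite{ipw}. Our rule for combining pairwise estimates is a
relative of the repeated median~\cite{siegel}.

\subsection{Outline}

Section~\ref{sec:setting} defines the model. Sections~\ref{sec:cascade}
and~\ref{sec:half} each describe and analyze one reduction, the second using
the first as a fallback. Section~\ref{sec:limits} contains the lower bounds.

\section{Problem Setting}\label{sec:setting}

Let $P$ be a distribution on $X\times\{1,\ldots,n\}$, with $n\ge2$. Every
statement holds for each $x$ separately, so we fix $x$ and write $P(y)$ and
$Q(y)$ for $P(y\mid x)$ and $Q(y\mid x)$.

A reduction has a finite ordered set of regressors. Regressor $i$ outputs
$q_i\in[0,1]$ on $x$, and the estimate $Q(y)$ is a function of $y$ and these
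outputs. From an example $(x,y)$ the reduction creates a fixed number of
binary examples, possibly at random. Let $W_y(i,b)$ be the probability that a
uniformly chosen one of them goes to regressor $i$ with target $b\in\{0,1\}$.
The \emph{weight} of $i$ for $y$ is $w_y(i)=W_y(i,0)+W_y(i,1)$. In the
conditional probability tree, $w_y$ is uniform on the path to $y$.

As usual for adaptive reductions~\cite{work}, $W_y(i,b)$ may depend on the
outputs of the regressors preceding $i$, and on no others. The regressors can
therefore be fitted in order, each on a fixed problem. The \emph{ideal
output} and the \emph{error} of regressor $i$ are
\[
 p_i=\frac{\sum_zP(z)W_z(i,1)}{\sum_zP(z)w_z(i)},\qquad e_i=|q_i-p_i| ,
\]
with $p_i=q_i$ if the denominator is zero. Here $p_i$ is defined by the
actual outputs of the earlier regressors, right or wrong, so $e_i^2$ is the
squared loss regret at $x$ on the problem that $i$ is given.

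\begin{definition}
For $\gamma\in(0,1)$, the \emph{quantile error} $\e_\gamma(y)$ is the least
$\e\ge0$ such that $w_y(\{i:e_i>\e\})\le\gamma$.
\end{definition}

Our reductions create examples in three ways. A label \emph{visits} a
regressor by sending it one example and reading its output. No label visits a
regressor twice. A \emph{noise example} has target $0$ and goes to a random
regressor, whose output is not read. \emph{Padding} consists of examples with
target $0$ sent to distinct dummy regressors, last in the order, to bring the
count to a fixed total $N$. Prediction retraces the visits without sending
any examples, and is deterministic. Each visited regressor has weight at
least $1/N$, so
\begin{equation}\label{eq:count}
 \text{at most $\gamma N$ regressors visited by $y$ have error above
 $\e_\gamma(y)$.}
\end{equation}

We charge unit time for a regressor call, a random draw, and an arithmetic
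operation on probabilities or on $O(\log n)$-bit words. Medians are computed
in linear time.

\section{Correcting a Constant Fraction of Failures}\label{sec:cascade}

Suppose a regressor receives target $1$ from the label $y$ alone, and
receives a noise example with probability $\nu$. We call it a \emph{probe}.
Its ideal output is $P(y)/(P(y)+\nu)$. Since one probe determines $P(y)$, a
median of probes corrects failures. However, the inversion is stable only if
$P(y)$ is known to be $O(\sqrt\nu)$, and noise spread over all labels has
$\nu\le1/n$. We therefore give probable labels short names, and spread the
noise over names.

\subsection{The Renaming Cascade}

Let $d\ge\log_2n$ be an integer, and give the labels distinct $d$-bit names.
For instance, these can be their paths in any tree of depth at most $d$,
extended with zeros. Set $\lambda_0=d$ and
$\lambda_{t+1}=\lfloor0.9\lambda_t\rfloor$, and let $h$ be the first index
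with $\lambda_h\le255$. A name of \emph{level} $t$ has $\lambda_t$ bits. For
$t<h$ define
\[
 c_t=\lceil d/\lambda_t^2\rceil,\qquad a_t=c_t\lambda_t,\qquad
 N_t=2^{\lceil5\lambda_t/6\rceil},\qquad \tau_t=2^{-2\lambda_t/3}.
\]
Geometric sums give $\sum_{t<h}\lambda_t\le10d$ and
$\sum_{t<h}1/\lambda_t\le10/256$. Since
$d/\lambda_t\le a_t\le\lambda_t+d/\lambda_t$, we have
\begin{equation}\label{eq:sum}
 \sum_{t<h}a_t\le11d .
\end{equation}

A \emph{tree with $c$ copies} is a complete binary tree with $c$ regressors
at each internal node. To visit the path of a string is to visit all copies
at each node on it, with the next bit of the string as target. The output of
a node is the median of its copies. The reduction has three groups of
regressors, in the following order.

\paragraph{Renaming trees.}
For $t<h$ and $1\le r\le72\lambda_t$, tree $(t,r)$ has depth $\lambda_t$ and
$c_t$ copies. These trees are ordered lexicographically. At a node with
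output $q$, assign probability $(1+[62q])/64$ to bit $1$ and the remainder to
bit $0$, where $[\cdot]$ denotes a nearest integer. Multiplying along paths
defines a distribution $\pi$ on $\{0,1\}^{\lambda_t}$. Put
$F(s)=\sum_{s'<s}\pi(s')$. One pass down the path of $s$ computes both
$\pi(s)$ and $F(s)$, using numbers of $O(\lambda_t)$ bits.

\paragraph{The final tree.}
This tree has depth $256$ and $d$ copies.

\paragraph{Probes.}
For $t<h$, each $s\in\{0,1\}^{\lambda_t}$ has $d$ probes. If $h>0$, every
training example creates $d$ noise examples. For the $k$th of them, draw
$t<h$ with probability proportional to $1/\lambda_t$, draw a uniform name $s$
of level $t$, and send the example to the $k$th probe of $s$. A given name of
level $t$ is drawn with a known probability
$\nu_t\in[2^{-\lambda_t}/\lambda_t,\,2^{-\lambda_t}]$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Renaming Cascade (label $y$)}\label{alg:cascade}
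$t\leftarrow0$,\quad $r\leftarrow1$,\quad $s\leftarrow$ the $d$-bit name of
$y$,\quad $\mathit{budget}\leftarrow72d$\;
\While{$t<h$ and $\mathit{budget}\ge a_t$}{
 Visit the path of $s$ in tree $(t,r)$, and subtract $a_t$ from
 $\mathit{budget}$.\;
 \eIf{$\pi(s)\ge1/N_t$}{
  $s\leftarrow(r,\lfloor N_tF(s)\rfloor)$, encoded in $\lambda_{t+1}$ bits\;
  $t\leftarrow t+1$,\quad $r\leftarrow1$\;
 }{$r\leftarrow r+1$\;}
}
\eIf{$t=h$}{
 Visit the path of $1s$, extended with zeros, in the final tree.\;
 \Return the product of the estimated branch probabilities on this path\;
}{
 Visit the all-zero path in the final tree.\;
 Visit the $d$ probes of $s$ with target $1$, and let $q$ be their median.\;
 \Return the $u\in[0,\tau_t]$ for which $u/(u+\nu_t)$ is closest to $q$\;
}
\end{algorithm}

We call an iteration of the loop in Algorithm~\ref{alg:cascade} an
\emph{attempt}. It \emph{succeeds} if the level increases. The budget allows
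at most $72d/a_t\le72\lambda_t$ attempts at level $t$, so there are enough
trees. The new name takes at most $72\lambda_tN_t$ values. It fits in
$\lambda_{t+1}$ bits because $\log_2(72\lambda)+2\le\lambda/15$ for
$\lambda\ge256$. We pad to $N=72d+256d+d+d=330d$ examples.

\subsection{Analysis of the Renaming Cascade}

\begin{theorem}\label{thm:cascade}
Algorithm~\ref{alg:cascade} trains and predicts with $O(d)$ computation. For
every distribution $P$, every set of regressors and every pair $(x,y)$,
\[
 |Q(y\mid x)-P(y\mid x)|\le256\,\e_{1/700}(y).
\]
More precisely, the error is at most $256\e$ whenever fewer than $d/2$ of the
regressors visited by $y$ have error above $\e$.
\end{theorem}

\begin{proof}
The work is linear in the number of examples. Since $330d/700<d/2$, by
\eqref{eq:count} it suffices to prove the last statement. We may assume
$\e\le1/256$. The median of any $d$ visited regressors with a common ideal
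output is then within $\e$ of that output. We use Lemmas~\ref{lem:distinct}
and~\ref{lem:stop} below.

Suppose $y$ reaches level $h$. By Lemma~\ref{lem:distinct}, no other label
has the same leaf in the final tree. The true branch probabilities on its
path therefore multiply to $P(y)$. (At a node of probability zero, take the
true value to be the estimated one; an earlier factor is already zero.) Each
of the $256$ factors is estimated to within $\e$. For numbers in $[0,1]$ we
have $|\prod_j\alpha_j-\prod_j\beta_j|\le\sum_j|\alpha_j-\beta_j|$, as in
\cite[Lemma~2]{cpt}, so the error is at most $256\e$.

Suppose $y$ stops at level $t<h$. By Lemma~\ref{lem:distinct}, no other label
visits its probes. Their ideal output is thus $g(P(y))$, where
$g(u)=u/(u+\nu_t)$. Lemma~\ref{lem:stop} gives $P(y)\in[0,\tau_t]$. The value
$g(Q(y))$ is the projection of $q$ onto the interval $g([0,\tau_t])$, which
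contains $g(P(y))$. Hence $|g(Q(y))-g(P(y))|\le\e$. On $[0,\tau_t]$,
\[
 g'(u)=\frac{\nu_t}{(u+\nu_t)^2}\ge\frac{\nu_t}{4\tau_t^2}
 \ge\frac{2^{\lambda_t/3}}{4\lambda_t}\ge1 ,
\]
so $|Q(y)-P(y)|\le\e$.
\end{proof}

The first lemma says that errors can never cause two labels to be confused.

\begin{lemma}\label{lem:distinct}
Whatever the outputs, the labels that reach level $t$ have distinct names at
that level.
\end{lemma}

\begin{proof}
This holds at level $0$. Take two labels that reach level $t+1$ from names
$s<s'$. If they succeeded in different trees, their new names differ in $r$.
If they succeeded in the same tree, then
$F(s')\ge F(s)+\pi(s)\ge F(s)+1/N_t$, so
$\lfloor N_tF(s')\rfloor>\lfloor N_tF(s)\rfloor$.
\end{proof}

The second says that holding back a probable label is expensive. One attempt
may be cheap to spoil, but the label keeps trying until its budget is gone.

\begin{lemma}\label{lem:stop}
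Suppose fewer than $d/2$ of the regressors visited by $y$ have error above
$1/124$. If $y$ stops at level $t<h$, then $P(y)<\tau_t$.
\end{lemma}

\begin{proof}
Assume $P(y)\ge\tau_t$, so that $P(y)\ge\tau_u$ for all $u\le t$. Call a
regressor or a node \emph{bad} if its output has error above $1/124$.

Consider an attempt by $y$ at level $u$, and write $\lambda=\lambda_u$. Let
$Z$ be the set of labels that use the same tree. By Lemma~\ref{lem:distinct},
the true branch probabilities on the path of $y$ multiply to
$P(y)/P(Z)\ge\tau_u$. A branch with estimated probability $q$ is assigned at
least $(\frac12+62q)/64$ in the definition of $\pi$. At a node that is not
bad, this is at least $31/32$ times the true branch probability. At any node,
the assigned value is at least $1/64$. So if the path has at most
$\lambda/60$ bad nodes,
\[
 \pi(s)\ge2^{-2\lambda/3}\,(31/32)^{\lambda}\,64^{-\lambda/60}
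 \ge2^{-(2/3+1/20+1/10)\lambda}\ge1/N_u ,
\]
and the attempt succeeds. At least half the copies at a bad node are bad.
Thus more than $a_u/120$ of the $a_u$ regressors in a failed attempt are bad.

Since $y$ stops at level $t$, it spends more than $72d-a_t$. Its successful
attempts cost $\sum_{u<t}a_u$. By \eqref{eq:sum}, its failed attempts cost
more than $61d$. They contain more than $61d/120>d/2$ bad regressors, a
contradiction.
\end{proof}

A bound by a quantile implies a bound by every moment.

\begin{corollary}
For every $k>0$, Algorithm~\ref{alg:cascade} satisfies
$|Q(y)-P(y)|^k\le700\cdot256^k\;\E_{i\sim w_y}e_i^k$.
\end{corollary}

\begin{proof}
The regressors with $e_i\ge\e_\gamma(y)$ have weight at least $\gamma$, so
$\E_{i\sim w_y}e_i^k\ge\gamma\,\e_\gamma(y)^k$.
\end{proof}

With $k=2$ and $d=\lceil\log_2n\rceil$, this is \eqref{eq:cpt} with a
constant multiplier. Averaging over $(x,y)\sim P$ gives the inequality asked
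for in \cite{open}, for a reduction with randomized training.

\section{Correcting Almost Half of the Regressors}\label{sec:half}

The cascade divides its examples among several tasks, and an adversary may
attack the weakest. To approach $1/2$, nearly every visit must count. The
next reduction uses probes by default, and tries to shorten a name only when
a probe reports that the name is too long. Each report triggers one further
visit. If the name does not shrink, then, barring a hash collision, one of
the two regressors has failed. The adversary thus pays for half of the visits
it diverts from estimation.

\subsection{The Probe and Locate Algorithm}

Fix $\gamma<1/2$. Let $J$ be the least power of two with
$J\ge12/(1-2\gamma)$, so $J\ge16$. Set
\[
 K=J+\log_2J\le2J,\qquad \theta=2^{-8J},\qquad
 d=\max\{\lceil\log_2n\rceil,J\},\qquad S=330d .
\]
The algorithm runs for $S$ steps. A label begins with its $d$-bit name and is
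renamed at each step. Names always have between $1$ and $d+S$ bits.

\paragraph{Cells.}
Step $j$ has a table $H_j$ that assigns an independent uniform $(d+S)$-bit
string to each $K$-bit string. The tables are drawn once and shared by
training and prediction. A name of length $L\ge K$ consists of a \emph{head}
of $L-K$ bits and a \emph{tail} $v$ of $K$ bits, which we also read as an
integer. Its \emph{cell} at step $j$ is the exclusive or of its head with the
first $L-K$ bits of $H_j(v)$. The cell and the tail determine the name. Two
distinct names of length $L$ share a cell with probability at most $2^{K-L}$.

\paragraph{Regressors.}
Step $j$ has \emph{probes} $(j,s,i)$, followed in the order by
\emph{locators} $(j,L,c,i)$. Here $s$ is a name, $L$ a length, $c$ a cell,
and $1\le i\le J$. The steps are ordered by $j$. A visited probe is an
\emph{alarm} if its output exceeds $1-2\theta$, and is \emph{quiet}
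otherwise.

\paragraph{Noise.}
Let $\kappa_L$ be proportional to $1/(L(L+1))$ for $1\le L\le d+S$,
normalized so that $\sum_L\sum_{i\le J}i\kappa_L=1$. Then
\begin{equation}\label{eq:kappa}
 \frac1{J^2L(L+1)}\le\kappa_L\le\frac2{J^2}.
\end{equation}
At every step $j$, a training example sends two noise examples to probes
$(j,s,i)$. For the first, $i$ is uniform and $s$ is a uniform string as long
as the current name of the example's label. For the second, $(L,i)$ is drawn
with probability $i\kappa_L$ and $s$ is a uniform string of length $L$. The
first kind makes the noise on a name length keep pace with the probability of
that length. The second kind has a known rate and fixes the scale.

\paragraph{Votes.}
Take two quiet probes $i<i'$ visited in one step under a name of length $L$,
with outputs $q_i$ and $q_{i'}$. Let $\hat D$ minimize
\[
 |D(q_i-q_{i'})-(i'-i)\kappa_Lq_{i'}|\qquad\text{over }D\in[0,1/\theta].
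\]
The \emph{pair estimate} is $2^{-L}q_i\hat D$. A step with $\ell$ quiet
probes casts one \emph{vote} for each $k=2,\ldots,\ell$. That vote is the
minimum, over all sets of $k$ quiet probes, of the largest pair estimate
within the set.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Probe and Locate (label $y$, tables $H_1,\ldots,H_S$)}
\label{alg:half}
$s\leftarrow$ the $d$-bit name of $y$\;
\For{$j=1,\ldots,S$}{
 $s'\leftarrow0s$,\quad $L\leftarrow$ the length of $s$\;
 \If{$y$ has made at most $JS-2J$ visits so far}{
  Visit the probes $(j,s,1),\ldots,(j,s,J)$ with target $1$, and cast
  votes.\;
  \If{$L\ge K$}{
   Let $c$ be the cell of $s$ and $v$ its tail.\;
   \ForEach{alarm $i$}{
    Visit locator $(j,L,c,i)$, with target $1$ with probability $v/2^K$.\;
    \lIf{its output $q$ has $|2^Kq-v|<1/2$}{$s'\leftarrow1\,i\,c$}
   }
  }
 }
 $s\leftarrow s'$\;
}
Run Algorithm~\ref{alg:cascade} on regressors of its own, obtaining
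$Q_0(y)$.\;
\eIf{at least $S$ votes were cast}
 {\Return their median, clipped to $[0,1]$\;}
 {\Return $Q_0(y)$\;}
\end{algorithm}

In the string $1\,i\,c$, the index $i$ is written in $\log_2J$ bits. We say
that a step is \emph{active} for $y$ if $y$ visits probes in it, and is a
\emph{win} if the new name begins with $1$.

An active step makes between $J$ and $2J$ visits. The main loop therefore
makes more than $JS-2J$ and at most $JS$ visits. With $2S$ noise examples and
the $S$ examples of the cascade, we pad to $N=(J+3)S$. For fixed $\gamma$,
each step takes constant time, so the computation is $O(\log n)$. Every
regressor has weight at most $3/N$.

\subsection{Analysis of Probe and Locate}

Fix a label $y$ and a number $\e\le\theta$. Call a regressor \emph{good} if
its error is at most $\e$, and \emph{bad} otherwise. Put $C=11J^2/\theta^2$.

\begin{claim}\label{cl:names}
At every step, distinct labels have distinct names. Each label has at most
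$2S/J$ wins.
\end{claim}

\begin{proof}
It suffices for the first part that a new name determines the old one. This
is clear for $0s$. A name $1\,i\,c$ determines $L$, $c$ and $i$, and hence a
locator. Its output is within $2^{-K}/2$ of $v/2^K$, strictly, for at most
one integer $v$. The cell $c$ and the tail $v$ then give $s$.

A win changes the length by $1+\log_2J-K=1-J$, and any other step changes it
by $1$. The final length is positive, so the number of wins is at most
$(d+S)/J\le2S/J$.
\end{proof}

Consider an active step at which the name of $y$ has length $L$. Let $\mu$ be
the total probability of the labels whose names have length $L$ at that step.
By Claim~\ref{cl:names}, no other label visits the probes of $y$. The $i$th
of them receives $2^{-L}(\mu/J+i\kappa_L)$ noise examples in expectation.
Its ideal output is therefore
\begin{equation}\label{eq:probe}
 p_i=\frac{2^LP(y)}{D_i},\qquad\text{where }
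 D_i=2^LP(y)+\mu/J+i\kappa_L .
\end{equation}
The predictor does not know $\mu$, but two probes suffice to eliminate it.

\begin{claim}\label{cl:pair}
The pair estimate of two good quiet probes is within $C\e$ of $P(y)$.
\end{claim}

\begin{proof}
Let the probes be $i<i'$, and put $\Delta=(i'-i)\kappa_L\in[\kappa_L,1]$.
Being good and quiet, probe $i$ has $1-p_i\ge\theta$. Hence
$D_i=(\mu/J+i\kappa_L)/(1-p_i)\le1/\theta$, and likewise $D_{i'}\le1/\theta$.
Define
\[
 \phi_q(D)=D(q_i-q_{i'})-\Delta q_{i'},\qquad
 \phi_p(D)=D(p_i-p_{i'})-\Delta p_{i'} .
\]
By \eqref{eq:probe}, $p_iD_i=p_{i'}(D_i+\Delta)$, so $\phi_p(D_i)=0$. On
$[0,1/\theta]$ the two functions differ by at most $3\e/\theta$. Thus
$|\phi_q(\hat D)|\le|\phi_q(D_i)|\le3\e/\theta$, and
\[
 |\hat D-D_i|\,(p_i-p_{i'})=|\phi_p(\hat D)|\le6\e/\theta .
\]
Also $p_i-p_{i'}=p_i\Delta/D_{i'}\ge p_i\kappa_L\theta$. It follows that
\[
 |q_i\hat D-2^LP(y)|\le\e\hat D+p_i|\hat D-D_i|
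 \le\frac{\e}{\theta}+\frac{6\e}{\kappa_L\theta^2}
 \le\frac{7\e}{\kappa_L\theta^2}.
\]
Divide by $2^L$, and use \eqref{eq:kappa} together with
$L(L+1)2^{-L}\le3/2$.
\end{proof}

\begin{claim}\label{cl:votes}
Suppose $y$ casts $V$ votes and visits $b$ bad quiet probes. If $V>2b$, the
median vote is within $C\e$ of $P(y)$.
\end{claim}

\begin{proof}
Take a step with $\ell$ quiet probes, of which $b'$ are bad. If
$k\le\ell-b'$, some set of $k$ quiet probes is entirely good. By
Claim~\ref{cl:pair}, the vote for $k$ is then at most $P(y)+C\e$. If
$k\ge b'+2$, every set of $k$ quiet probes contains two good ones, so the
vote for $k$ is at least $P(y)-C\e$. The step thus has at most $b'$ votes
that are too high and at most $b'$ that are too low. Summing over steps,
fewer than half of all votes err in either direction.
\end{proof}

It remains to show that there are enough votes. Call a step \emph{crowded}
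for $y$ if $L\ge K$ and the other labels with the same name length and cell
as $y$ have total probability above $2^{3J+K-L}\mu$.

\begin{claim}\label{cl:alarm}
If an active step has $a$ alarms, and is neither crowded nor a win, then at
least $a$ of its alarms and visited locators are bad.
\end{claim}

\begin{proof}
We show that for each good alarm $i$, locator $i$ is visited and is bad. A
good alarm has $1-p_i<3\theta\le1/2$. By \eqref{eq:probe},
\begin{equation}\label{eq:alarm}
 \mu/J+i\kappa_L<6\theta\,2^LP(y).
\end{equation}
If $L<K$, the left side would be at least $1/(4J^4)$ by \eqref{eq:kappa},
and the right side at most $6\cdot2^{-6J}$, which is smaller. So $L\ge K$,
and the locator is visited.

The step is not crowded. By \eqref{eq:alarm}, the other labels visiting this
locator have total probability at most
\[
 2^{3J+K}\cdot6J\theta\,P(y)\le2^{-K-3}P(y),
\]
where we used $K\le2J$ and $48J\le2^J$. The ideal output of the locator is
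the $P$-weighted average of $\mathrm{tail}/2^K$ over its visitors. Since
$P(y)>0$ by \eqref{eq:alarm}, this average is within $2^{-K-3}$ of $v/2^K$.
As $\e\le\theta\le2^{-K-3}$, a good locator would have $|2^Kq-v|\le1/4$, and
the step would be a win.
\end{proof}

We say that the regressors \emph{do not look ahead} if each $H_j$ is
independent of the collection consisting of $H_1,\ldots,H_{j-1}$ and all
outputs from steps before $j$. This holds whenever each regressor is fitted
to its own examples, by any method, because those examples do not depend on
later tables. It also allows an adversary who knows $P$ and chooses the
outputs of step $j$ after seeing $H_1,\ldots,H_j$.

\begin{theorem}\label{thm:half}
Fix $\gamma<1/2$, and let $\gamma_0=1/(700(J+3))$.
Algorithm~\ref{alg:half} trains and predicts with $O(\log n)$ computation.
For every distribution $P$ and observation $x$, the following hold.
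\begin{enumerate}
\item[(a)] For all tables, all regressors and all $y$,
\[
 |Q(y\mid x)-P(y\mid x)|\le C\,\e_{\gamma_0}(y).
\]
\item[(b)] If the regressors do not look ahead, then with probability at
least $1-n^{-100}$, for all $y$ simultaneously,
\[
 |Q(y\mid x)-P(y\mid x)|\le C\,\e_{\gamma}(y).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In each part let $\e$ be the quantile error on the right side. Since
$C\theta\ge1$, we may assume $\e\le\theta$. Let $B$ be the number of bad
regressors visited by $y$, and let $V$ and $b\le B$ be as in
Claim~\ref{cl:votes}.

(a) By \eqref{eq:count}, $B\le S/700<d/2$. If $V\ge S$, then $V>2b$ and
Claim~\ref{cl:votes} applies. Otherwise the output is $Q_0(y)$, whose error
is at most $256\e\le C\e$ by Theorem~\ref{thm:cascade}.

(b) Condition on the tables and outputs of the steps before $j$. This fixes
all names at step $j$, and $H_j$ is still uniform. If $L\ge K$, the other
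labels with the length and cell of $y$ have expected total probability at
most $2^{K-L}\mu$. By Markov's inequality, step $j$ is crowded with
conditional probability at most $2^{-3J}$. Hence any fixed set of at least
$S/J$ steps is entirely crowded with probability at most $2^{-3S}$. Take a
union bound over the at most $2^S$ such sets and the $n$ labels. Except with
probability $n2^{-2S}\le n^{-100}$, every label has at most $S/J$ crowded
steps. We assume this from now on.

By Claim~\ref{cl:names}, at most $3S/J$ steps are crowded or wins for $y$,
and these contain at most $3S$ alarms. Let $A$ and $U$ be the total numbers
of alarms and of quiet probes that $y$ visits. Claim~\ref{cl:alarm} gives
\[
 B\ge b+A-3S .
\]
Each alarm causes at most one more visit, so $U+2A\ge JS-2J\ge JS-S$. A step
with $\ell$ quiet probes casts at least $\ell-1$ votes, so $V\ge U-S$.
Finally, \eqref{eq:count} gives $2B\le2\gamma(J+3)S\le2\gamma JS+3S$.
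Combining these,
\begin{align*}
 V-2b&\ge(U-S)-2(B-A+3S)\\
 &=(U+2A)-2B-7S\\
 &\ge(1-2\gamma)JS-11S\;\ge\;S .
\end{align*}
So the algorithm returns the clipped median, and Claim~\ref{cl:votes} bounds
its error by $C\e$.
\end{proof}

We do not know whether fractions close to $1/2$ can be tolerated in
logarithmic time with no probability of failure.

\section{Limits of Error Correction}\label{sec:limits}

Both results of this section allow the predictor to read every regressor and
to use unlimited time. Both concern only the case $\e_\gamma(y)=0$, so they
rule out every finite multiplier.

\subsection{The Threshold One Half}

Some bound on individual weights is needed for a threshold to exist. With two
labels, for example, a single regressor of weight one determines $P$.

\begin{theorem}
Consider a reduction in which all weights are at most $\beta$, and let
$\gamma\ge1/2+\beta$. There are outputs for which $\e_\gamma(1)=0$ both when
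$P(1)=1$ and when $P(2)=1$. For one of these two distributions,
$|Q(1)-P(1)|\ge1/2$.
\end{theorem}

\begin{proof}
Go through the regressors in order. Give each its ideal output for the first
distribution, until the regressors treated have total weight at least $1/2$
under $w_1$. Give each remaining regressor its ideal output for the second
distribution. The first group has weight at most $1/2+\beta$, and the second
has weight at most $1/2$. Under either distribution, all errors lie in one
group.
\end{proof}

These outputs do not look ahead. For a reduction with random tables, one of
the two distributions therefore suffers an error of at least $1/2$ with
probability at least $1/2$. So the range $\gamma<1/2$ in
Theorem~\ref{thm:half}(b) cannot be extended past $1/2$ by any reduction
whose weights tend to zero.

\subsection{Sampling Is Necessary}

A noise example costs constant time but gives positive weight to many
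regressors. Theorem~\ref{thm:cascade} would be impossible without some device
of this kind.

\begin{theorem}
Consider a reduction in which each $w_y$ is always supported on at most $m$
regressors. Suppose that, for all distributions, outputs and labels,
$\e_\gamma(y)=0$ implies $Q(y)=P(y)$. Then
\[
 (8m^2)^{\lceil2/\gamma\rceil}>n .
\]
\end{theorem}

\begin{proof}
Choose the outputs, in order, to be ideal for the uniform distribution, and
keep them fixed. Then $Q(y)=1/n$ for all $y$. Define $g_i\in\mathbb R^n$ by
$g_i(z)=W_z(i,1)-q_iw_z(i)$. Regressor $i$ has zero error under $P$ exactly
when $\langle g_i,P\rangle=0$. In particular,
$\langle g_i,\mathbf 1\rangle=0$.

Say that $z$ \emph{uses} $i$ if $w_z(i)>0$, and let the \emph{size} of $i$ be
the number of labels using it. The sizes sum to at most $nm$. Put $R=8m^2$
and $A=\lceil2/\gamma\rceil$. Among the $A$ disjoint ranges $(R^a,R^{a+1}]$,
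$0\le a<A$, choose one for which the regressors with size in that range have
weight at most $\gamma/2$, averaged over a uniform label. At least $n/2$
labels give these regressors weight at most $\gamma$. Call such labels
\emph{typical}. Call a regressor \emph{small} if its size is at most $R^a$,
and \emph{large} if its size exceeds $R^{a+1}$. Let $\mathcal V$ be the span
of $\mathbf 1$ and the vectors $g_i$ of all large regressors. Then
\[
 \dim\mathcal V\le1+nm/R^{a+1}.
\]

Fix a typical $y$. Let $\delta$ be orthogonal to $\mathcal V$ and to $g_i$
for each small regressor $i$ used by $y$. For sufficiently small $t>0$, the
vector $P=\mathbf 1/n+t\delta$ is a distribution with $\e_\gamma(y)=0$. The
hypothesis gives $P(y)=1/n$, so $\delta(y)=0$. As this holds for all such
$\delta$, the indicator vector of $y$ can be written as $u_y+v_y$, where
$v_y\in\mathcal V$ and $u_y$ is a combination of the vectors of small
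regressors used by $y$.

The coordinates of $u_y$ sum to zero, so $v_y\ne0$. If $v_y(z)\ne0$, then
$z=y$ or the two labels use a common small regressor. For a fixed $z$, at
most $mR^a$ labels $y$ have this property. There is a set of $\dim\mathcal V$
coordinates on which no nonzero vector of $\mathcal V$ vanishes identically,
namely the pivot columns of a basis. Counting the typical labels through
these coordinates gives
\[
 \frac n2\le mR^a\dim\mathcal V\le mR^{A-1}+\frac{nm^2}{R}
 =mR^{A-1}+\frac n8 .
\]
Hence $n\le\frac83mR^{A-1}<R^A$.
\end{proof}

\end{document}
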